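\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\MISEB}{\overline{\mathrm{MISE}}}
\newcommand{\AMISEB}{\overline{\mathrm{AMISE}}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\pbar}{\bar{p}}
\newcommand{\lbar}{\bar{\lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sech}{sech}

\title{Saturation order of parallel Bayesian kernel density estimators}
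\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel Bayesian kernel density estimator is the normalized product of $M$ Gaussian kernel estimators, one for each subset posterior. For $M=1$ its mean integrated squared error never decays faster than $n^{-4/5}$. We ask how fast it can decay for $M>1$, over all ways of writing a given posterior as a product of $M$ smooth densities. For regular posteriors with exponential tails we construct factors whose biases cancel up to order $h^{2M}$. This gives the rate $n^{-4M/(4M+1)}$ of a kernel of order $2M$. For even $M$ the construction also assumes log-concavity and equal tail rates. Conversely, no smooth factorization with fixed bandwidth ratios does better, unless the log posterior solves an algebraic differential equation that depends only on $M$. Posteriors with zeros or with lighter tails never improve on $n^{-4/5}$.
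\end{abstract}

\tableofcontents

\section{Introduction}

When a data set is spread over several machines, it is attractive to let each machine sample its own subset posterior and to merge the results once, at the end. The full posterior $p$ is proportional to the product of the subset posteriors $p_1,\dots,p_M$. Neiswanger, Wang and Xing \cite{NWX} therefore proposed the estimator
\begin{equation}\label{est}
\phat(x)\;\propto\;\phat_1(x)\,\phat_2(x)\cdots\phat_M(x),
\end{equation}
where $\phat_m$ is a Gaussian kernel estimator with bandwidth $h_m$, built from about $n$ draws from $p_m$.

For $M=1$ the accuracy of this estimator has been understood since Rosenblatt \cite{Ros} and Parzen \cite{Par}. A nonnegative kernel has bias of order at least $h^2$ for every density, however smooth, so the mean integrated squared error (MISE) saturates at the rate $n^{-4/5}$.

Miroshnikov and Savelev \cite{MS} derived the corresponding expansion for $M>1$. Its leading part $\AMISEB$ consists of a variance term of order $(nh)^{-1}$ and three bias terms, which can be collected into
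\begin{equation}\label{MSbias}
\int_\RR\Big(B(x)-p(x)\int_\RR B(y)\,dy\Big)^2dx,
\qquad
B=\frac{p}{2}\sum_{m=1}^M h_m^2\,\frac{p_m''}{p_m}.
\end{equation}
They define the optimal bandwidth vector as the minimizer of $\AMISEB$, and their examples again have the rate $n^{-4/5}$.

Formula \eqref{MSbias} vanishes whenever the sum in it is constant in $x$. No positive density on $\RR$ has $p''/p$ constant, but the biases of several densities may offset one another. This leads to the question studied here. \emph{Among all ways of splitting a given posterior into $M$ subset posteriors, what is the fastest rate at which the estimator \eqref{est} can converge?}

We find that $M$ machines with a Gaussian kernel can act like one machine with a kernel of order $2M$, and in general can do no better. The saturation rate is
\begin{equation}\label{rate}
n^{-4M/(4M+1)},\qquad\text{that is,}\qquad n^{-4/5},\quad n^{-8/9},\quad n^{-12/13},\ \dots
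\end{equation}

In Theorem \ref{upper} we attain \eqref{rate} with a common bandwidth. The theorem assumes that $p$ decays exponentially and that $\log p$ has bounded derivatives. For even $M$ it also assumes that $p$ is log-concave with equal tail rates. The factors satisfy all the hypotheses of \cite{MS}. Their product converges faster than any of the $\phat_m$, and faster than a Gaussian kernel estimator built from exact draws from $p$ itself.

In Theorem \ref{lower} we show that no smooth factorization beats \eqref{rate}, unless $\log p$ solves one algebraic differential equation that depends only on $M$. Theorem \ref{light} shows that a posterior with a zero, or with a tail lighter than every exponential, allows no improvement on $n^{-4/5}$. As an application, \eqref{rate} is the exact answer in the logistic location model, for every $M$ and almost every sufficiently large data set. Smoothness of the factors matters for the lower bound: two merely continuous factors can give a nearly parametric rate along a subsequence.

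Nonnegative estimators that beat $n^{-4/5}$ are well known. They include the geometric extrapolation of Terrell and Scott \cite{TS80}, the variable bandwidths of Abramson \cite{Abr}, the multiplicative correction of Jones, Linton and Nielsen \cite{JLN}, and the data sharpening of Hall and Minnotte \cite{HM}. Each of them changes the estimator, whereas we keep \eqref{est} as it is. Closer in spirit are the results of \cite{TS92,SS}, where a bandwidth that depends on the point cancels the bias at that point.

The product of the smoothed factors is also the approximate target of the samplers in \cite{WD,RJLW,VDC}. These works bound its bias, or correct it by extrapolation, for a given factorization. Carlotti, Liu and Yao \cite{CLY} recently estimated expectations under a product by regression, again with the factors given. We know of no earlier work that raises the order of the bias through the choice of factors, or that limits how far this can go.

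Our method borrows three classical ideas. We apply the heat operator repeatedly to the logarithm of a solution, as in the calculus of iterated gradients \cite{Led}. The cancellation conditions then prescribe the lengths of the successive derivatives of the curve $(1/p_1,\dots,1/p_M)$, and we solve them as in the Frenet--Serret reconstruction of a curve from its curvatures. The example with continuous factors uses small fast oscillations in the manner of Nash \cite{Nash}.

The results have definite limits. Our factorization is built from $p$, so it shows what the estimator can achieve and is not a communication-free algorithm. We work on the real line with the Gaussian kernel. The lower bounds allow unequal bandwidths but keep their ratios fixed as $n\to\infty$. We do not know whether ratios tuned with $n$ can improve on \eqref{rate}.

Section \ref{sec:not} fixes the notation and hypotheses. Section \ref{sec:mise} reduces the problem to differential equations for the factors. Section \ref{sec:upper} solves these equations, and Section \ref{sec:lower} proves the lower bounds. Examples are given in Section \ref{sec:ex}. The appendix deals with the random normalizing constant.

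\section{Notation and hypotheses}\label{sec:not}

The following three hypotheses are in force throughout.

\begin{enumerate}
\item[\textbf{(H1)}] The functions $p_1,\dots,p_M$ are bounded probability densities on $\RR$, and
\[
p^*=\prod_{m=1}^Mp_m,\qquad \lambda=\int_\RR p^*\,dx>0,\qquad p=p^*/\lambda .
\]
We call $(p_m)$ a \emph{factorization} of $p$. It is \emph{smooth} if every $p_m\in C^\infty(\RR)$.

\item[\textbf{(H2)}] The draws $X^m_i\sim p_m$ are all independent, $K_h$ is the $\mathcal N(0,h^2)$ density, and
\[
\phat_m(x)=\frac1{N_m}\sum_{i=1}^{N_m}K_{h_m}(x-X_i^m),\qquad
\lhat=\int_\RR\prod_m\phat_m\,dx,\qquad
\phat=\frac1{\lhat}\prod_m\phat_m .
\]

\item[\textbf{(H3)}] The ratios $N_m/n$ are bounded above and away from zero. The bandwidths are $h_m=\sqrt{a_m}\,h$ with fixed $a_m>0$, where $h=h(n)\to0$ and $nh\to\infty$. The bandwidth is \emph{common} if all $a_m=1$.
\end{enumerate}

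When the ratios $N_m/n$ are fixed, the optimal bandwidth vector of \cite{MS} has the form (H3) by homogeneity. On the set $\{p>0\}$ we write $\ell=\log p$ and $\ell_m=\log p_m$. Two further hypotheses are assumed only where stated.

\begin{enumerate}
\item[\textbf{(H4)}] The density $p$ is positive and smooth, $\ell^{(j)}$ is bounded for every $j\ge1$, and $\ell(x)\le C-b|x|$ for some $b>0$.
\item[\textbf{(H5)}] The function $\ell$ is concave and $\ell'(-\infty)=-\ell'(+\infty)$.
\end{enumerate}

Let $\|\cdot\|$ be the norm of $L^2(\RR)$. The error, and the modified error used in \cite{MS}, are
\[
\MISE=\EXP\|\phat-p\|^2,\qquad \MISEB=\EXP\big[(\lhat/\lambda)^2\|\phat-p\|^2\big].
\]
Let $P_s$ denote convolution with $K_{\sqrt{2s}}$, so that $\partial_sP_sf=(P_sf)''$. We always write $t=h^2/2$. Then $\EXP\phat_m=P_{a_mt}\,p_m$, and we define
\[
\lbar=\int_\RR\prod_mP_{a_mt}\,p_m\,dx,\qquad
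\pbar=\frac1{\lbar}\prod_mP_{a_mt}\,p_m,\qquad
\cB(h)=\|\pbar-p\| .
\]
The smoothed factors are uniformly bounded and converge in $L^1$, so $\lbar\to\lambda$.

Primes and $\partial$ denote derivatives in $x$. For vectors, $\langle u,v\rangle$ and $|u|$ are Euclidean, $u\circ v$ is the componentwise product, and $\mathbf 1=(1,\dots,1)$.

\section{Asymptotic analysis of $\MISE$ beyond the leading order}\label{sec:mise}

\subsection{Reduction to the bias}

The expansion in \cite{MS} has a remainder $o(h^4)$, which is too coarse once the leading bias vanishes. We need one with a small \emph{relative} error. The proof is in the appendix.

\begin{proposition}\label{risk}
Under {\rm(H1)--(H3)}, both $\MISE$ and $\MISEB$ are finite and equal $(1+o(1))\big(\cB(h)^2+\cV\big)$, where
\[
\cV=\frac{1}{2\sqrt\pi\,\lambda^2}\sum_{m=1}^M\frac1{N_mh_m}\int_\RR p_m\prod_{k\ne m}p_k^2\,dx\;\asymp\;\frac1{nh}.
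\]
\end{proposition}

\subsection{Bias expansion}

The logarithm $w(s,x)$ of a positive solution of the heat equation satisfies
\begin{equation}\label{HJ}
\cL w=(w')^2,\qquad \cL=\partial_s-\partial^2 .
\end{equation}
Using \eqref{HJ} to eliminate derivatives in $s$, we can write
\[
\partial_s^jw=T_j[w],\qquad \cL^jw=Q_j[w],
\]
where $T_j$ and $Q_j$ are universal polynomials in $w$ and its $x$-derivatives. They make sense for any smooth function of $x$, and for $j\ge1$ they involve only derivatives. For example, $Q_0[w]=w$ and $T_1[\ell_m]=p_m''/p_m$. Since $\partial_s=\cL+\partial^2$,
\begin{equation}\label{binom}
T_j=\sum_{i=0}^j\binom ji\,\partial^{2(j-i)}Q_i .
\end{equation}

The polynomials $Q_j$ take a simple form in the variables
\begin{equation}\label{zdef}
z_j=z_j[w]=e^{w}\,\partial^je^{-w},\qquad\text{for which}\qquad z_0=1,\quad z_1=-w',\quad z_j'=z_{j+1}-z_1z_j .
\end{equation}
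Let $\cP_j$ be the ring of real polynomials in $z_1,\dots,z_j$, with $\cP_0=\RR$. We write $F\equiv G\pmod{\cP_j}$ when $F-G\in\cP_j$.

\begin{lemma}[\textbf{structure of the bias}]\label{structure}
We have
\begin{align}
Q_j&\equiv(-2)^{j-1}z_j^2 \pmod{\cP_{j-1}}, && j\ge1,\label{Qj}\\
\partial^{\nu-j}Q_j&\equiv-(-2)^{j}z_jz_\nu \pmod{\cP_{\nu-1}}, && \nu>j\ge0.\label{dQj}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{zdef}, $\partial\cP_{j-1}\subset\cP_j$ and $z_j\equiv-w^{(j)}\pmod{\cP_{j-1}}$. Hence $\cP_j$ is also generated by $w',\dots,w^{(j)}$. For $j\ge1$, equation \eqref{HJ} gives
\[
\cL w^{(j)}=\partial^j\big((w')^2\big)\equiv2z_1z_{j+1}\pmod{\cP_j}.
\]
Together with the rule $\cL(FG)=F\cL G+G\cL F-2F'G'$, this shows that $\cL\cP_{j-1}\subset\cP_j$ and that $\cL z_j\equiv-2z_1z_{j+1}\pmod{\cP_j}$. Therefore
\[
\cL(z_j^2)=2z_j\cL z_j-2(z_{j+1}-z_1z_j)^2\equiv-2z_{j+1}^2\pmod{\cP_j},
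\]
because the two terms in $z_1z_jz_{j+1}$ cancel. As $Q_1=z_1^2$, formula \eqref{Qj} follows by induction. Differentiating it with \eqref{zdef} gives \eqref{dQj} for $j\ge1$. For $j=0$, formula \eqref{dQj} says that $w^{(\nu)}\equiv-z_\nu$.
\end{proof}

For $j\ge1$, the \emph{$j$-th cancellation condition} is
\begin{equation}\label{cancel}
\sum_{m=1}^Ma_m^j\,T_j[\ell_m]\quad\text{is constant on each component of }\{p>0\}.
\end{equation}

\begin{lemma}[\textbf{cancellation criterion}]\label{criterion}
Let the factorization be smooth and let $k\ge1$.
\begin{itemize}
\item[$(i)$] If $\liminf_n n^{4k/(4k+1)}\MISE=0$, then \eqref{cancel} holds for $1\le j\le k$. For $k=1$ it suffices that $p_m\in C^2(\RR)$.
\item[$(ii)$] Suppose that $p>0$, that all derivatives of positive order of each $\ell_m$ are bounded, and that \eqref{cancel} holds for $1\le j<k$. Then $\sup_\RR|\pbar/p-1|=O(h^{2k})$.
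\end{itemize}
\end{lemma}

\begin{proof}
Let $I\subset\{p>0\}$ be a compact interval. Write $p_m$ as a compactly supported smooth function plus a function that vanishes near $I$. This shows that $P_sp_m(x)$ is smooth and positive on $[0,1]\times I$. By Taylor's formula, uniformly on $I$,
\begin{equation}\label{taylor}
\log\frac{\pbar}{p}=\log\frac{\lambda}{\lbar}+\sum_{j=1}^k\frac{t^j}{j!}\sum_{m=1}^Ma_m^jT_j[\ell_m]+o(t^k).
\end{equation}
For $k=1$ this uses only $P_sp_m=p_m+sp_m''+o(s)$ on $I$, which holds for $p_m\in C^2$.

Under the assumption of $(i)$, Proposition \ref{risk} gives a subsequence on which both $(nh)^{-1}$ and $\cB(h)^2$ are $o(n^{-4k/(4k+1)})$. The first bound means that $n^{-1/(4k+1)}=o(h)$. The second then gives $\cB(h)=o(t^k)$. On $I$ the density $p$ is bounded below and $\pbar/p\to1$ uniformly, so the left side of \eqref{taylor} is $o(t^k)$ in $L^2(I)$. Subtract from each term its mean over $I$. What remains is a polynomial in $t$ of degree at most $k$, with values in $L^2(I)$, which is $o(t^k)$ along a sequence $t\to0$. All its coefficients vanish, which proves $(i)$.

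In case $(ii)$ we have $|p_m^{(j)}|\le c_jp_m$, and hence $|\partial^jP_sp_m|\le c_jP_sp_m$. So $T_k[\log P_sp_m]$ is bounded uniformly in $s\ge0$ and $x\in\RR$. Taylor's formula now gives $\prod_mP_{a_mt}\,p_m=e^{c(t)}p^*\,(1+O(t^k))$ uniformly on $\RR$, with $c(t)$ independent of $x$. Normalizing proves $(ii)$.
\end{proof}

\section{Factorizations with bias of order $h^{2M}$}\label{sec:upper}

In this section the bandwidth is common. We fix $1\le r\le M-1$ and impose the first $r$ cancellation conditions.

\subsection{Solution of the cancellation conditions}\label{sec:solve}

Here $\ell$ may be any smooth function on $\RR$ whose derivatives of positive order are all bounded. The unknowns are the vectors $v_j=(z_j[\ell_m])_{m=1}^M\in\RR^M$, with $v_0=\mathbf 1$. By \eqref{zdef} they must satisfy
\begin{equation}\label{vode}
v_j'=v_{j+1}-v_1\circ v_j .
\end{equation}

We first treat $x,v_1,v_2,\dots$ as independent variables. Let $\cD$ be the total derivative in $x$ computed by the rule \eqref{vode}. For $j\ge1$ let $S_j(v_1,\dots,v_j)$ be the sum over $m$ of the polynomial $Q_j\in\cP_j$ evaluated at the $m$-th components. Define
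\begin{align*}
E_{0,1}&=\langle v_0,v_1\rangle+\ell'(x), & E_{0,\nu}&=\cD^{\nu-1}E_{0,1},\\
E_{j,j}&=(-2)^{1-j}\big(S_j-(-1)^j\ell^{(2j)}(x)\big), & E_{j,\nu}&=\tfrac12\cD^{\nu-j}E_{j,j}\qquad(\nu>j\ge1).
\end{align*}
Lemma \ref{structure} shows that
\begin{equation}\label{Eform}
E_{j,\nu}=\langle v_j,v_\nu\rangle-\Phi_{j,\nu}(x,v_1,\dots,v_{\nu-1}),\qquad 0\le j\le\nu,\quad\nu\ge1,
\end{equation}
where $\Phi_{j,\nu}$ is a polynomial in $v_1,\dots,v_{\nu-1}$ plus a constant multiple of $\ell^{(j+\nu)}(x)$.

Given constants $C_1,\dots,C_r$, put $\Sigma_0=\RR$ and
\[
\Sigma_k=\big\{(x,v_1,\dots,v_k):\ E_{j,\nu}=0\ \text{ and }\ E_{\nu,\nu}=C_\nu\ \text{ for all }0\le j<\nu\le k\big\}.
\]
Let $F_k$ be the span of $v_0,\dots,v_k$. Let $d_k$ be the distance from $v_k$ to $F_{k-1}$, with $d_0=\sqrt M$. We call a quantity \emph{$k$-bounded} if it is bounded by a constant that depends only on $\ell$, $M$ and $C_1,\dots,C_k$.

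\begin{lemma}[\textbf{choice of constants}]\label{constants}
Choose $C_1,\dots,C_r$ in turn, each above a finite threshold determined by the earlier ones. Then for $1\le k\le r$:
\begin{itemize}
\item[$(i)$] the set $\Sigma_k$ is not empty, and $|v_k|$ and $1/d_k$ are $k$-bounded on it;
\item[$(ii)$] on $\Sigma_k$ we have $d_k^2=C_k+\Psi_k(x,v_1,\dots,v_{k-1})$, where $\Psi_k$ and its first partial derivatives are $(k-1)$-bounded on $\Sigma_{k-1}$.
\end{itemize}
Moreover, $\Psi_1=-W$ with $W=\ell''+(\ell')^2/M$, and the threshold for $C_1$ is $\sup W$.
\end{lemma}

\begin{proof}
We argue by induction on $k$. On $\Sigma_{k-1}$ the Gram matrix $\Gamma$ of $v_0,\dots,v_{k-1}$ has determinant $d_0^2\cdots d_{k-1}^2$. Hence $\Gamma$ and $\Gamma^{-1}$ are $(k-1)$-bounded there. By \eqref{Eform}, the new conditions defining $\Sigma_k$ are
\[
\langle v_j,v_k\rangle=\Phi_{j,k}\quad(0\le j<k),\qquad |v_k|^2=C_k+\Phi_{k,k}.
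\]
The first $k$ of them fix the projection of $v_k$ onto $F_{k-1}$. Its squared length is $\phi^T\Gamma^{-1}\phi$, where $\phi=(\Phi_{j,k})_{j<k}$. The last condition then reads
\[
d_k^2=C_k+\Psi_k,\qquad \Psi_k=\Phi_{k,k}-\phi^T\Gamma^{-1}\phi .
\]
This proves $(ii)$. Take any $C_k>\sup_{\Sigma_{k-1}}(-\Psi_k)$. Then $d_k$ is bounded away from zero and $|v_k|$ is bounded. Since $\dim F_{k-1}=k<M$, there is a direction normal to $F_{k-1}$, so every point of $\Sigma_{k-1}$ extends to a point of $\Sigma_k$. The last assertion follows from $\Phi_{0,1}=-\ell'$ and $\Phi_{1,1}=-\ell''$.
\end{proof}

\begin{lemma}[\textbf{global solution}]\label{solution}
For constants as in Lemma \ref{constants} there are smooth functions $\ell_1,\dots,\ell_M$ on $\RR$, with all derivatives of positive order bounded, such that
\[
\sum_m\ell_m=\ell,\qquad \sum_mT_j[\ell_m]\ \text{ is constant for }1\le j\le r .
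\]
Their vectors $v_j$ satisfy $(x,v_1,\dots,v_r)\in\Sigma_r$ and $v_{r+1}\in F_r$ for every $x$.
\end{lemma}

\begin{proof}
Wherever $v_0,\dots,v_r$ are independent, the equations $E_{j,r+1}=0$, $0\le j\le r$, have a unique solution $v_{r+1}\in F_r$. It is a polynomial in $v_1,\dots,v_r$, the derivatives of $\ell$, and the reciprocal of the Gram determinant. With this value of $v_{r+1}$, the equations \eqref{vode} for $1\le j\le r$ form a closed system. We start it at a point of $\Sigma_r$.

Along the solution, the derivative of $E_{j,\nu}$ is a constant multiple of $E_{j,\nu+1}$ for $\nu\le r$. We have $E_{j,r+1}=0$ identically, and $E_{j,\nu}=0$ initially for $j<\nu\le r$. Downward induction on $\nu$ shows that every $E_{j,\nu}$ keeps its initial value. Thus the solution stays in $\Sigma_r$, where it is bounded and its Gram determinant is bounded away from zero. It therefore exists on all of $\RR$. Differentiating the system shows that all its derivatives are bounded.

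Define $\ell_m$ by $\ell_m'=-(v_1)_m$. Then $z_j[\ell_m]=(v_j)_m$ for $j\le r+1$, by \eqref{zdef} and \eqref{vode}. Since $E_{0,1}=0$, the constants of integration can be chosen so that $\sum_m\ell_m=\ell$. Together with $E_{i,i}=C_i$, this gives
\[
\sum_mQ_i[\ell_m]=(-1)^i\ell^{(2i)}+c_i,\qquad 0\le i\le r,
\]
with constants $c_i$. By \eqref{binom}, for $1\le j\le r$,
\[
\sum_mT_j[\ell_m]=\ell^{(2j)}\sum_{i=0}^j\binom ji(-1)^i+c_j=c_j.\qedhere
\]
\end{proof}

\subsection{Integrability of the factors}

The functions $e^{\ell_m}$ need not be integrable, since $\ell_m-\ell/M$ may grow linearly. We now use the freedom in the constants to make this growth slow.

\begin{lemma}[\textbf{decay of the factors}]\label{decay}
Let {\rm(H4)} hold. Suppose that $r$ is even or that {\rm(H5)} holds. Then the constants can be chosen so that the functions of Lemma \ref{solution} satisfy $\ell_m(x)\le C-c|x|$ for some $c>0$.
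\end{lemma}

\begin{proof}
Let $e_0,\dots,e_r$ be the Gram--Schmidt orthonormalization of $v_0,\dots,v_r$. Because $\langle v_0,v_1\rangle=-\ell'$,
\begin{equation}\label{drift}
\ell_m'=\frac{\ell'}M-d_1(e_1)_m .
\end{equation}

\emph{Case 1: {\rm(H5)} holds.} Let $b_0=\ell'(-\infty)>0$. Concavity gives $W\le b_0^2/M$. Since $\ell'$ has finite limits and $\ell'''$ is bounded, $\ell''\to0$ at $\pm\infty$, and so $W\to b_0^2/M$. Take $C_1=b_0^2/M+b_0^2/(4M^2)$. Then $d_1\to b_0/(2M)$ and $\ell'/M\to\mp b_0/M$ at $\pm\infty$. The claim follows from \eqref{drift}.

\emph{Case 2: $r$ is even.} We show that $d_1e_1$ is close to the derivative of a bounded function. Put $\kappa_j=d_{j+1}/d_j$ for $0\le j<r$, and set $\kappa_r=0$ and $e_{r+1}=0$. We first prove the approximate Frenet equations
\begin{equation}\label{frenet}
e_j'=\kappa_je_{j+1}-\kappa_{j-1}e_{j-1}+\eta_j,\qquad|\eta_j|\le M|v_1|,\qquad1\le j\le r.
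\end{equation}
The operator $\nabla u=u'+v_1\circ u$ satisfies $\nabla(fv_i)=f'v_i+fv_{i+1}$ for scalar functions $f$. As $e_j\in v_j/d_j+F_{j-1}$, we obtain $\nabla e_j\in\kappa_je_{j+1}+F_j$ for $0\le j\le r$. For $j=r$ this uses $v_{r+1}\in F_r$. Hence the component of $e_j'$ orthogonal to $F_j$ is within $|v_1|$ of $\kappa_je_{j+1}$. For $i<j$ we have $\langle e_j',e_i\rangle=-\langle e_j,e_i'\rangle$. By the previous estimate this is within $|v_1|$ of $-\kappa_{j-1}$ if $i=j-1$, and within $|v_1|$ of zero otherwise. Finally $\langle e_j',e_j\rangle=0$. This proves \eqref{frenet}.

For even $j$ with $2\le j\le r$ define $f_j$ by
\[
f_2=\frac{d_1}{\kappa_1},\qquad f_{j+2}=\frac{\kappa_j}{\kappa_{j+1}}f_j,
\]
and let $G=\sum_jf_je_j$, summed over these $j$. When we differentiate $G$ using \eqref{frenet}, the terms containing $\kappa$ telescope to $-d_1e_1$, because $r$ is even and $\kappa_r=0$. Thus
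\begin{equation}\label{Gprime}
|G'+d_1e_1|\le\sum_j\big(|f_j'|+M|v_1|\,|f_j|\big).
\end{equation}

We now estimate $f_j$. By Lemma \ref{constants}, $2d_id_i'=\cD\Psi_i$ is at most $1+|v_i|$ times an $(i-1)$-bounded quantity in absolute value. Also $|v_i|^2-d_i^2=\Phi_{i,i}-\Psi_i$ is $(i-1)$-bounded. Therefore
\begin{equation}\label{dprime}
|d_i'|\big/(1+1/d_i)\quad\text{is $(i-1)$-bounded.}
\end{equation}
The recursion gives $f_j=\mu_j/d_j$, where $\mu_2=d_1^2$ and $\mu_{j+2}=\mu_jd_{j+1}^2/d_j^2$. Since $\mu_j$ involves only $d_1,\dots,d_{j-1}$, both $\mu_j$ and $\mu_j'$ are $(j-1)$-bounded. By \eqref{dprime}, $d_j(|f_j|+|f_j'|)$ is then $(j-1)$-bounded provided that $d_j\ge1$.

If $C_j\to\infty$ with the earlier constants fixed, then $d_j\to\infty$ uniformly, while $|v_1|$ stays $1$-bounded. So at each even step we can take $C_j$ so large that the $j$-th term of \eqref{Gprime} is at most $b/(2M^2)$, whatever the later constants are. Then $|G'+d_1e_1|\le b/(2M)$, and $G$ is bounded. Integrating \eqref{drift} and using (H4), we get
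\[
\ell_m(x)\le\frac{\ell(x)}M+C+\frac{b|x|}{2M}\le C'-\frac{b|x|}{2M}.\qedhere
\]
\end{proof}

\subsection{Upper bound for $\MISE$}

\begin{theorem}\label{upper}
Let $p$ satisfy {\rm(H4)}. Suppose that $M$ is odd or that {\rm(H5)} holds. Then $p$ has a smooth factorization into $M$ positive densities, with all derivatives bounded and integrable, for which a common bandwidth $h$ gives
\[
\sup_{x\in\RR}\Big|\frac{\pbar(x)}{p(x)}-1\Big|=O(h^{2M}),\qquad \MISE=O\Big(h^{4M}+\frac1{nh}\Big).
\]
In particular, the choice $h=n^{-1/(4M+1)}$ gives $\MISE=O(n^{-4M/(4M+1)})$. For even $M$ under {\rm(H4)} alone, the same holds with $M-1$ in place of $M$ in the exponents.
\end{theorem}

\begin{proof}
Take $r=M-1$ for the main assertion and $r=M-2$ for the last one. If $r=0$, let $\ell_m=\ell/M$. Otherwise take $\ell_m$ from Lemmas \ref{solution} and \ref{decay}. Each $e^{\ell_m}$ decays exponentially and can be normalized to a density $p_m$ with $|p_m^{(j)}|\le c_jp_m$. Now apply Lemma \ref{criterion}$(ii)$ with $k=r+1$, and then Proposition \ref{risk}.
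\end{proof}

\begin{remark}
These factors are compatible with any partition of the data whose subset likelihoods $L_m$ are positive. One gives machine $m$ the pseudo-prior $p_m/L_m$ instead of the usual $M$-th root of the prior. The product of the pseudo-priors is proportional to the prior.
\end{remark}

\begin{remark}\label{local}
The parity of $M$ and the hypotheses (H4), (H5) play no role on a compact interval $I\subset\{p>0\}$. Take any smooth factorization, and cutoffs $\chi_1,\chi_2\in C_c^\infty(\{p>0\})$ with $\chi_1=1$ near $I$ and $\chi_2=1$ on the support of $\chi_1$. Apply Lemma \ref{solution} to $\chi_2\log p^*$ with $r=M-1$, obtaining functions $\tilde\ell_m$. Replace $\ell_m$ by $\chi_1\tilde\ell_m+(1-\chi_1)\ell_m$ and normalize. This is again a factorization of $p$. By \eqref{taylor}, $\log(\pbar/p)$ is constant on $I$ up to $O(h^{2M})$.
\end{remark}

\section{Lower bounds for $\MISE$}\label{sec:lower}

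\subsection{Generic posterior densities}

A factorization of $p$ has $M-1$ free functions, and the construction above spends them on $M-1$ conditions. We now show that one more condition constrains $p$ itself. The proof has to allow unequal bandwidths and linearly dependent vectors $v_j$.

\begin{theorem}\label{lower}
For every $M$ there is a nonzero real polynomial $\Pi_M$ in $L=6M^2$ variables with the following property. Suppose that
\begin{equation}\label{generic}
\Pi_M\big(\ell'(x_0),\ell''(x_0),\dots,\ell^{(L)}(x_0)\big)\ne0
\end{equation}
at some point $x_0$ with $p(x_0)>0$. Then every smooth factorization of $p$ into $M$ densities, with any bandwidths satisfying {\rm(H3)}, has
\[
\liminf_{n\to\infty}\,n^{4M/(4M+1)}\,\MISE>0 .
\]
\end{theorem}

\begin{proof}
Suppose that the lower limit is zero. By Lemma \ref{criterion}$(i)$, condition \eqref{cancel} holds for $1\le j\le M$. We construct a polynomial $\Pi_M$, independent of the factorization and of the $a_m$, such that $\Pi_M(\ell',\dots,\ell^{(L)})=0$ throughout $\{p>0\}$.

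\emph{Step 1: localization.} Partition $\{1,\dots,M\}$ into groups $G_i$ according to the value of $a_m$, and let $\alpha_i$ be the value on $G_i$. Put
\[
v_j^i=(z_j[\ell_m])_{m\in G_i},\qquad S_{i,j}=\sum_{m\in G_i}Q_j[\ell_m].
\]
Let $k_i(x)$ be the largest $k$ for which $v_0^i,\dots,v_{k-1}^i$ are independent at $x$. Then $1\le k_i\le|G_i|$, and $k_i$ is lower semicontinuous. In any open interval in $\{p>0\}$, all the $k_i$ are constant near a point where their sum is largest. So they are locally constant on a dense open subset of $\{p>0\}$.

Fix an interval on which they are constant. We call the partition together with the numbers $k_i$ the \emph{type} of this interval. There are finitely many types. On the interval, $v^i_{k_i}$ is a combination of $v_0^i,\dots,v_{k_i-1}^i$ with smooth coefficients. Applying $u\mapsto u'+v_1^i\circ u$ repeatedly, we find that
\begin{equation}\label{span}
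v_\nu^i\in\operatorname{span}(v_0^i,\dots,v_{k_i-1}^i)\qquad\text{for all }\nu .
\end{equation}

\emph{Step 2: a finite set of variables.} Let $k=\sum_ik_i\le M$ and $R=2k+1$. Let $\zeta(x)$ be the vector whose entries are
\begin{itemize}
\item the constants $\alpha_i$;
\item the components of $v_\nu^i$, for $1\le\nu\le R-k_i$;
\item the functions $\partial^\nu S_{i,j}$, for $0\le j<k_i$ and $1\le\nu<R-2j$.
\end{itemize}
There are at most $M+2M^2+2M^2<L$ entries. Call a function \emph{expressible} if it equals $\mathcal F(\zeta)$, where the rational function $\mathcal F$ depends only on the type and its denominator does not vanish along $\zeta$. We claim that every entry of $\zeta'$ is expressible. By \eqref{zdef}, it suffices to prove this for
\[
Z_{i,j}=\partial^{R-2j}S_{i,j}\quad(0\le j<k_i)\qquad\text{and for}\qquad v^i_{R-k_i+1}.
\]

\emph{Step 3: the functions $Z_{i,j}$.} Define $Z_{i,j}$ by the same formula for all $j\le k$. If $j\ge k_i$, then $Z_{i,j}$ is a polynomial in $v_1^i,\dots,v_{R-j}^i$ by Lemma \ref{structure}, so it is expressible. For $1\le q\le k$, insert \eqref{binom} into the $q$-th cancellation condition and differentiate $R-2q\ge1$ times. This gives
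\[
\sum_i\sum_{j=0}^k\binom qj\alpha_i^q\,Z_{i,j}=0,\qquad1\le q\le k .
\]
These are $k$ linear equations for the $k$ functions $Z_{i,j}$ with $j<k_i$, and their matrix is invertible. Indeed, the sequences $q\mapsto\binom qj\alpha_i^q$ with $j<k_i$ are a basis of the solutions of the linear recurrence with characteristic polynomial $\prod_i(X-\alpha_i)^{k_i}$. This recurrence has order $k$ and nonzero roots, so a solution that vanishes at $q=1,\dots,k$ vanishes identically. By Cramer's rule, every $Z_{i,j}$ is expressible.

\emph{Step 4: the vectors $v^i_{R-k_i+1}$.} Let $\nu=R-k_i+1$ and $0\le j<k_i$. Then $1\le\nu-j\le R-2j$. So $\partial^{\nu-j}S_{i,j}$ is either an entry of $\zeta$ or equal to $Z_{i,j}$. By \eqref{dQj},
\[
\partial^{\nu-j}S_{i,j}=-(-2)^j\langle v_j^i,v_\nu^i\rangle+\big(\text{a polynomial in }v_1^i,\dots,v_{\nu-1}^i\big).
\]
Hence $\langle v_j^i,v_\nu^i\rangle$ is expressible for every $j<k_i$. By \eqref{span}, these inner products determine $v_\nu^i$ through the inverse of the Gram matrix of $v_0^i,\dots,v_{k_i-1}^i$. This proves the claim of Step 2.

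\emph{Step 5: elimination.} By the claim, derivatives of expressible functions are expressible. Since $\ell'=-\sum_mz_1[\ell_m]$, we get $\ell^{(j)}=\mathcal F_j(\zeta)$ for $1\le j\le L$, with $\mathcal F_j$ depending only on the type. Any $L$ rational functions of fewer than $L$ variables are algebraically dependent. So a nonzero polynomial that depends only on the type vanishes at $(\ell',\dots,\ell^{(L)})$ on our interval.

Let $\Pi_M$ be the product of these polynomials over all types. Then $\Pi_M(\ell',\dots,\ell^{(L)})$ vanishes on a dense subset of $\{p>0\}$, and by continuity on all of it. This contradicts \eqref{generic}.
\end{proof}

\begin{remark}
Condition \eqref{generic} is stable under $C^L$-small changes of $\ell$ near $x_0$. It can always be achieved by adding to $\ell$ an arbitrarily small smooth function with compact support and normalizing, an operation that preserves (H4). In this sense it holds for an open dense set of posteriors.
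\end{remark}

\subsection{Posterior densities with light tails or zeros}

Remark \ref{local} shows that the first $M-1$ conditions can always be met locally. On the whole line, even the first one can be impossible.

\begin{theorem}\label{light}
Suppose that $p$ has a zero, or that $\liminf_{|x|\to\infty}\ell(x)/|x|=-\infty$. Then for every $M$, every factorization with $p_m\in C^2(\RR)$, and any bandwidths satisfying {\rm(H3)},
\[
\liminf_{n\to\infty}\,n^{4/5}\,\MISE>0 .
\]
\end{theorem}

\begin{proof}
Otherwise $\sum_ma_mp_m''/p_m$ is constant on each component of $\{p>0\}$, by Lemma \ref{criterion}$(i)$. For a nonempty set $S$ of indices put $\omega_m=a_m/\sum_{k\in S}a_k$ and $u=\sum_{m\in S}\omega_m\ell_m'$. By convexity,
\begin{equation}\label{riccati}
u'+u^2\le u'+\sum_{m\in S}\omega_m(\ell_m')^2=\sum_{m\in S}\omega_m\frac{p_m''}{p_m}.
\end{equation}
We use the standard Riccati comparison: if $\gamma\ge0$ and $u'+u^2\le\gamma^2$ on $(x_0,x]$, then
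\begin{equation}\label{compare}
u(x)\le\gamma+\frac1{x-x_0}.
\end{equation}
To check it, note that $y=u-\gamma$ satisfies $y'\le-y^2$ wherever it is positive. If $y(x)>0$, then $y$ stays positive to the left of $x$ and $(1/y)'\ge1$ there. Hence $1/y(x)\ge x-x_0$.

Suppose first that $p$ has a zero. After a reflection we may assume that some component of $\{p>0\}$ has a finite left endpoint $x_0$. Let $S=\{m:p_m(x_0)=0\}$. The ratios $p_m''/p_m$ with $m\notin S$ are bounded near $x_0$, and hence so is the right side of \eqref{riccati}. The function $g=\prod_{m\in S}p_m^{\omega_m}$ has $g'/g=u$. By \eqref{compare}, the positive function $e^{-\gamma x}g(x)/(x-x_0)$ is nonincreasing just to the right of $x_0$. But each $p_m$ with $m\in S$ is a nonnegative $C^2$ function that vanishes at $x_0$. So $g(x)=O((x-x_0)^2)$, a contradiction.

Suppose now that $p>0$, and let $S=\{1,\dots,M\}$. The right side of \eqref{riccati} is a constant, which we bound by $\gamma^2$. Letting $x_0\to-\infty$ in \eqref{compare} gives $u\le\gamma$. The same argument applied to $-u(-x)$ gives $u\ge-\gamma$. Integrating the equality in \eqref{riccati}, we obtain
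\[
\sum_m\omega_m\int_x^{x+1}(\ell_m')^2\,dy\le\gamma^2+2\gamma\qquad\text{for all }x .
\]
By the Cauchy--Schwarz inequality every $|\ell_m|$ grows at most linearly. So does $|\ell|$, contrary to the assumption.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An explicit factorization with two subsets}

The logistic density $p(x)=\frac12\sech^2x$ has the factorization
\[
p_\pm(x)\propto\sech x\,\exp\big(\pm\sqrt2\,\arctan\sinh x\big).
\]
Here $(\log p_\pm)'=-\tanh x\pm\sqrt2\sech x$, and therefore
\[
\frac{p_\pm''}{p_\pm}=1\mp3\sqrt2\,\sech x\,\tanh x,\qquad \frac{p_+''}{p_+}+\frac{p_-''}{p_-}=2 .
\]
By Lemma \ref{criterion}$(ii)$ and Proposition \ref{risk}, the common bandwidth $h=n^{-1/9}$ gives $\MISE=O(n^{-8/9})$.

In this example \eqref{MSbias} vanishes on the whole ray $h_1=h_2$. Thus $\AMISEB$ is positive but has infimum zero. The optimal bandwidth vector of \cite{MS} does not exist, although both densities satisfy the hypotheses of that paper.

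\subsection{The exact rate in the logistic location model}

Let $y_1,\dots,y_J$ be observations from the logistic density $f(y-x)$, where $f(y)=\frac14\sech^2(y/2)$. With a flat prior on the location $x$, the posterior is $p(x)\propto\prod_if(x-y_i)$.

\begin{corollary}
Let $M\ge1$ and $J\ge6M^2$. For Lebesgue almost every data set, the best rate of $\MISE$ over all smooth factorizations of $p$ into $M$ densities and all bandwidths satisfying {\rm(H3)} is exactly $n^{-4M/(4M+1)}$.
\end{corollary}

\begin{proof}
Let $\varphi=\log f$, so that $\varphi'(x)=-\tanh(x/2)$. Hypotheses (H4) and (H5) hold, with $\ell'(\pm\infty)=\mp J$. So Theorem \ref{upper} attains the rate for every data set.

The functions $\varphi'',\dots,\varphi^{(L+1)}$ are polynomials in $\tanh(x/2)$ of different degrees, so they are linearly independent. The analytic map
\[
(y_1,\dots,y_J)\longmapsto\big(\ell^{(j)}(0)\big)_{j=1}^L=\Big(\sum_i\varphi^{(j)}(-y_i)\Big)_{j=1}^L
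\]
has Jacobian entries $-\varphi^{(j+1)}(-y_i)$. Since $J\ge L$, it has rank $L$ at some point, and its image contains an open set. Its composition with $\Pi_M$ is thus an analytic function that is not identically zero, and so vanishes only on a null set. Theorem \ref{lower} applies outside this set.
\end{proof}

\subsection{Normal, gamma and skewed posterior densities}

Theorem \ref{light} applies to normal posteriors and to gamma posteriors of class $C^2$. For these two families, which are the examples of \cite{MS}, no $C^2$ factorization improves on $n^{-4/5}$.

Some condition such as (H5) is needed in Theorem \ref{upper} when $M=2$. Let (H4) hold with $\ell'(-\infty)=b_-$ and $\ell'(+\infty)=-b_+$, where $b_->\sqrt2\,b_+$. Write the two factors as multiples of $\sqrt p\,e^{\pm g}$. For a common bandwidth the first cancellation condition is
\[
\ell''+\tfrac12(\ell')^2+2(g')^2=c .
\]
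Letting $x\to-\infty$ gives $c\ge b_-^2/2$. At $+\infty$ the limit of $(g')^2$ is then at least $(b_-^2-b_+^2)/4>b_+^2/4$. So one of the factors grows exponentially, which is impossible. We do not know whether (H4) alone suffices for even $M\ge4$.

\subsection{Continuous subset posterior densities}

For $M=1$ the bound $n^{-4/5}$ needs no smoothness: Plancherel's theorem and Fatou's lemma give $\liminf_{t\to0}\|P_tp-p\|/t>0$ for every bounded density. For $M=2$ the situation is different. Let $X$ be the Banach space of bounded uniformly continuous functions on $\RR$, with the supremum norm.

\begin{proposition}
Let $p$ satisfy {\rm(H4)}. For all $g$ in a dense $G_\delta$ subset of $X$, the factorization $p_\pm\propto\sqrt p\,e^{\pm g}$ with a common bandwidth satisfies
\[
\liminf_{n\to\infty}\;n^{1-\varepsilon}\inf_{h>0}\MISE=0\qquad\text{for every }\varepsilon>0 .
\]
\end{proposition}

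\begin{proof}
Write $\cB_g(h)$ for the bias of this factorization. It is continuous in $g$, so the set
\[
\mathcal U_k=\{g\in X:\ \cB_g(h)<h^k\ \text{ for some }h<1/k\}
\]
is open. To show that it is dense, it suffices to approximate a function $g$ with all derivatives bounded. Put
\[
f_\pm=\sqrt p\,e^{\pm g},\qquad u_\pm=\sum_{j=0}^k\frac{(-t)^j}{j!}f_\pm^{(2j)} .
\]
We have $|f_\pm^{(j)}|\le c_jf_\pm$, and $P_sf_\pm\le Cf_\pm$ for $s\le1$. Hence, uniformly on $\RR$,
\begin{equation}\label{deconv}
u_\pm=(1+O(t))f_\pm,\qquad
P_tu_\pm-f_\pm=\int_0^t\frac{(-s)^k}{k!}P_sf_\pm^{(2k+2)}\,ds=O(t^{k+1})f_\pm .
\end{equation}
Choose $A$ so that $\theta_\pm=(1+At)u_\pm/f_\pm\ge1$ for all small $t$.

The function $\psi(\beta)=\frac1{2\pi}\int_0^{2\pi}e^{\beta\cos y}dy$ is even, and it increases continuously from $1$ to $\infty$ on $[0,\infty)$. So the equations $e^{\pm\alpha}\psi(\beta)=\theta_\pm$ determine functions $\alpha,\beta\in X$ with $\beta\ge0$. Their norms tend to zero with $t$. Put
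\[
g_\omega=g+\alpha+\beta\cos\omega x .
\]
For fixed $t$ and $\omega\to\infty$, the functions $e^{\pm(\alpha+\beta\cos\omega x)}$ converge weak-$*$ in $L^\infty$ to their local means $\theta_\pm$. Therefore $P_t(\sqrt p\,e^{\pm g_\omega})\to(1+At)P_tu_\pm$ pointwise, with the bound $C\sqrt p$. The factor $1+At$ disappears on normalization. By dominated convergence and \eqref{deconv}, $\lim_\omega\cB_{g_\omega}(h)=O(t^{k+1})$. Taking $t$ small and then $\omega$ large gives an element of $\mathcal U_k$ as close to $g$ as we wish.

By Baire's theorem, $\bigcap_k\mathcal U_k$ is a dense $G_\delta$ set. For $g$ in it there are $h_j<1/j$ with $\cB_g(h_j)<h_j^j$. Fix $k$ and take $n_j=\lceil h_j^{-2k-1}\rceil$. Proposition \ref{risk} gives $\MISE=O(n_j^{-2k/(2k+1)})$ along this sequence. Since $k$ is arbitrary, the result follows.
\end{proof}

\section{Appendix}

\subsection{The random normalizing constant}

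Throughout the appendix (H1)--(H3) hold. We write
\[
q_m=\EXP\phat_m,\qquad \Delta=\prod_m\phat_m-\prod_mq_m,\qquad \delta=\int_\RR\Delta\,dx=\lhat-\lbar .
\]
By independence, $\EXP\Delta=0$.

\begin{lemma}[\textbf{moment bounds}]\label{moments}
We have $\EXP\|\Delta\|^2=(1+o(1))\lambda^2\cV$ and $\EXP\delta^4=O(n^{-2})$.
\end{lemma}

\begin{proof}
The variance of $\phat_m(x)$ is
\[
\sigma_m^2=\frac1{N_m}\Big(\frac{K_{h_m/\sqrt2}*p_m}{2\sqrt\pi\,h_m}-q_m^2\Big).
\]
Thus $N_mh_m\sigma_m^2$ is uniformly bounded and tends to $p_m/(2\sqrt\pi)$ in $L^1$. By independence, $\EXP\Delta^2=\prod_m(q_m^2+\sigma_m^2)-\prod_mq_m^2$. On expanding, the terms with one factor $\sigma_m^2$ integrate to $(1+o(1))\lambda^2\cV$, and the others to $O((nh)^{-2})$. The integrals in $\cV$ are positive because $\lambda>0$. This proves the first assertion, and also that $\cV\asymp(nh)^{-1}$.

For the second, write $\delta=\sum_m\delta_m$ with
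\[
\delta_m=\int_\RR(\phat_m-q_m)H_m\,dx,\qquad H_m=\prod_{k<m}\phat_k\prod_{k>m}q_k .
\]
Given $H_m$, the variable $\delta_m$ is the centered mean of the $N_m$ independent variables $(K_{h_m}*H_m)(X_i^m)$. The fourth moment bound for such means and Jensen's inequality give
\[
\EXP\delta_m^4\le\frac C{N_m^2}\int_\RR\EXP\big[(K_{h_m}*H_m)^4\big]\,p_m\,dx\le\frac C{N_m^2}\sup_x\EXP H_m(x)^4 .
\]
Since $\EXP K_{h_k}(x-X_1^k)^j\le Ch^{1-j}$ for $1\le j\le4$, expanding the fourth power yields $\EXP\phat_k(x)^4\le C\sum_{i=0}^3(nh)^{-i}\le C'$. The factors of $H_m$ are independent, so the supremum is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{risk}]
Multiplying out the product shows that $\phat$ is a mixture of normal densities, all with variance $(\sum_mh_m^{-2})^{-1}$. Hence, for every sample,
\begin{equation}\label{sure}
\|\phat\|^2\le\sup\phat\le C/h .
\end{equation}
In particular, $\MISE$ is finite. Write $\phat-\pbar=U+\rho$, where
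\[
U=\frac{\Delta-\delta\pbar}{\lbar}=\frac{\lhat}{\lbar}(\phat-\pbar),\qquad
\rho=-\frac{\delta}{\lbar}(\phat-\pbar)=-\frac{\delta}{\lhat}\,U .
\]
Then $\EXP U=0$, and Lemma \ref{moments} gives $\EXP\|U\|^2=(1+o(1))\cV$. Therefore
\begin{equation}\label{main}
\EXP\|\pbar-p+U\|^2=\cB(h)^2+(1+o(1))\cV .
\end{equation}

Fix $0<\varepsilon<1/2$. If $|\delta|\le\varepsilon\lbar$, then $\|\rho\|\le2\varepsilon\|U\|$. Otherwise \eqref{sure} gives $\|\rho\|^2\le C\delta^4/(\varepsilon^2h)$. Thus
\[
\EXP\|\rho\|^2\le4\varepsilon^2\,\EXP\|U\|^2+\frac{C}{\varepsilon^2n^2h}.
\]
As $\varepsilon$ is arbitrary, $\EXP\|\rho\|^2=o(\cV)$. With \eqref{main} and the triangle inequality, this proves the formula for $\MISE$.

Finally, $\lhat(\phat-p)=\lbar(\pbar-p+U)+\delta(\pbar-p)$. Since $\EXP\delta^2\to0$ and $\lbar\to\lambda$, the formula for $\MISEB$ also follows from \eqref{main}.
\end{proof}

\end{document}
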